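\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}
\def\eproof{\hfill\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Leq}{\ell_{\mathrm{eq}}}
\newcommand{\Leff}{\ell_{\mathrm{eff}}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Random Networks Without Mingling}\\ Stability and Efficiency When Few Links Are Feasible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the random networks of Golub and Livne (2010) from a game in which $n$ agents see the whole network and choose their partners individually. Agents value friends and friends of friends and have quadratic costs. The only friction is that each pair is able to link with probability $q$, independently, where $n^{-1/20}\le q=o(1/\log^2 n)$. For identical agents above the tipping point, with high probability, pairwise stable networks exist, and the best of them have the degrees, link densities and Poisson counts of mutual friends of the Golub--Livne equilibrium. So does every network in which nobody wishes to add or drop a link. Networks that maximize welfare subject to participation match the Golub--Livne planner's random network in the same sense. The reason is a law obeyed by \emph{every} feasible network with degrees $O(\sqrt n)$: its numbers of mutual friends are approximately a mixture of compound Poisson distributions. The law fails when $q\gg\log\log n/\log n$.
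\end{abstract}

\newpage

People who care about friends of friends have a reason to choose their friends carefully. A new contact is worth more if she knows people whom one's present contacts do not, and social networking services display exactly this information. The potential gain is large. In a random network in which each of $n$ agents has about $\sqrt n$ friends, an agent reaches $63\%$ of the population in two steps. In a network built from a projective plane, she reaches everyone at the same cost. Why, then, should a random graph describe a network of rational agents who can choose their partners?

Golub and Livne (2010), henceforth GL, obtain random graphs as equilibria by assuming that agents \emph{mingle}: each picks one intensity of socializing, and chance selects her friends. If the value $v_2$ of a friend of a friend exceeds a cost coefficient $c$, each agent makes about $\sqrt{n\log(v_2/c)}$ friends. A planner confined to mingling would choose $\sqrt{n\log(2v_2/c)}$. GL point out that mingling stops being an equilibrium once agents can discriminate among partners, and they close by asking which networks persist under richer deviations.

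We keep their payoffs and drop mingling. Agents have complete information and form links deliberately, as in Jackson and Wolinsky (1996). We add one friction: only a random fraction $q$ of all pairs are able to link. The friction can be very mild. With $q=1/\log^3 n$, an agent picks about $\sqrt n$ friends from $n/\log^3 n$ candidates.

The first main result does not involve preferences. If $q=o(1/\log^2 n)$, then with high probability, in every feasible network with degrees $O(\sqrt n)$, the number of mutual friends of two randomly chosen agents is approximately a mixture of compound Poisson variables. Neighborhoods can be made to overlap more wastefully than under chance, but not less wastefully. For instance, at most a fraction $1/e+o(1)$ of pairs can have exactly one mutual friend. In a projective plane almost all do.

\begin{table}[t]
\begin{center}
\begin{tabular}{@{}lll@{}}\toprule
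 & Best pairwise stable networks & Efficient networks\\ \midrule
Range of values & $v_2>c$ & $v_2>c/2$\\[3pt]
Friends of a typical agent & $\sqrt{n\log(v_2/c)}$ & $\sqrt{n\log(2v_2/c)}$\\[3pt]
Mutual friends of a pair & Poisson, mean $\log(v_2/c)$ & Poisson, mean $\log(2v_2/c)$\\[3pt]
Share within two steps & $1-c/v_2$ & $1-c/(2v_2)$\\ \bottomrule
\end{tabular}
\end{center}
\caption{Limiting outcomes for identical agents when $n^{-1/20}\le q=o(1/\log^2n)$. Efficiency is subject to participation. Every entry agrees with the mingling model.}\label{tab}
\end{table}

The second main result recovers the predictions of GL, constants included; see Table \ref{tab}. For identical agents with $v_2>c$, and $n^{-1/20}\le q=o(1/\log^2 n)$, exactly pairwise stable networks exist with high probability. Those with the highest welfare have the statistics of the GL equilibrium, and so do all those in which no agent is being refused a link she wants. Some selection is necessary, since there are also segregated stable networks with lower welfare. For $v_2>c/2$, a fully informed planner who must give everyone nonnegative utility chooses a network with the statistics of efficient mingling. With heterogeneous agents, every feasible network with degrees $O(\sqrt n)$ is approximately Pareto dominated by one with independent links.

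Section 1 reviews related work and Section 2 sets out the model. Section 3 treats identical agents and Section 4 heterogeneous ones. Section 5 shows that neither the friction nor the selection can be dropped, and Section 6 concludes. Proofs are in the appendix.

\section{Related Literature}

In GL, and in Cabrales, Calv\'o-Armengol and Zenou (2011) and Dasaratha (2023), linking effort is undirected by assumption. Mele (2017) obtains random graphs from noisy revisions of links. In the deterministic tradition of Jackson and Wolinsky (1996) and Bala and Goyal (2000), the leading predictions are special architectures such as stars. Games with benefits limited to two steps are studied by Anshelevich, Bhardwaj and Usher (2015) and de la Haye et al.\ (2025), with different costs and different questions. We know of no earlier result in which stability and efficiency under deliberate choice of partners reproduce the mingling predictions.

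Our first theorem is a statement about all subgraphs of a random graph that obey a degree bound. Sparse counting lemmas (Conlon et al., 2014) concern subgraphs that keep a fixed fraction of the available edges. Ours keep a fraction $O(1/(q\sqrt n))$, which may be $n^{-1/2+o(1)}$. The closest results at this scale concern subgraphs with no four-cycle at all. Building on Kleitman and Winston (1982), F\"uredi (1994) and Morris and Saxton (2016) bound their size, and the latter bound is $o(n^{3/2})$ when $q\to0$. This rules out the perfect avoidance of overlap. We need to rule out any fixed improvement over chance.

The proof borrows several tools. Conditioning on a random sample to weaken correlations is due to Montanari (2008) and Raghavendra and Tan (2012); Kozma and Samotij (2023) use a related idea for lower tails. Splitting a family of sets into small cores and spread remainders follows Alweiss et al.\ (2021) and Kupavskii and Zakharov (2024). We use Pham's (2025) sharp selector theorem, and we separate each point's cluster from the rest as in Barbour, Chen and Loh (1992). Our stable networks are built from the graphs of F\"uredi (1996).

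\section{The Environment}

\paragraph{Basics} The agents are $N=\{1,\dots,n\}$. Each pair belongs to the \emph{opportunity graph} $\Gamma$ with probability $q=q(n)$, independently. A network $G$ is \emph{feasible} if $G\subseteq\Gamma$. We identify graphs with their edge sets and their adjacency matrices. Agent $i$ has potential partners $\Gamma_i$, friends $N_i$ and degree $d_i=|N_i|$. The number of mutual friends of $i$ and $j$ is $X_{ij}=|N_i\cap N_j|$.

\paragraph{Timing} First $\Gamma$ is drawn and publicly observed. Then a feasible network forms. It may depend on $\Gamma$ in any way, and there is no further uncertainty.

\paragraph{Preferences} A friend of a friend is an agent at distance exactly two. As in GL,
$$u_i(G)=v_1d_i+v_2\cdot\#\{\text{friends of friends of }i\}-\frac c2d_i^2,$$
where $v_1>v_2\ge0$ and $c>0$ are fixed. Welfare is $U(G)=\sum_iu_i(G)$.

\paragraph{Solution Concepts} A feasible network is \emph{unilaterally stable} if no agent gains by deleting one of her links. It is \emph{pairwise stable} if, in addition, no missing link of $\Gamma$ would benefit one endpoint without hurting the other. It is \emph{uncontested} if no agent gains by deleting one of her links or by adding one of her links in $\Gamma$, whatever her partner thinks of it. Uncontested networks are pairwise stable. A network is \emph{individually rational} if $u_i\ge0$ for all $i$, and \emph{efficient} if it maximizes welfare among feasible, individually rational networks.

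\paragraph{Random Networks} Call a sequence of networks \emph{$\ell$-random} if it has the following three properties of the Erd\H os--R\'enyi graph with link probability $\sqrt{\ell/n}$:
\begin{enumerate}
\item[(a)] all but $o(n)$ agents have degree $\sqrt{\ell n}+o(\sqrt n)$;
\item[(b)] $\sum_{i\in A,j\in B}G_{ij}=\sqrt{\ell/n}\,|A||B|+o(n^{3/2})$, uniformly over $A,B\subseteq N$;
\item[(c)] for independent uniform agents $I,J$, the law of $X_{IJ}$ tends to Poisson$(\ell)$.
\end{enumerate}
That graph has welfare $(w(\ell)+o(1))n^2$, where
$$w(\ell)=v_2(1-e^{-\ell})-c\ell/2 .$$
In their high-intensity regimes, the GL equilibrium and the GL planner's network are Erd\H os--R\'enyi graphs with parameters $\Leq=\log(v_2/c)$ and $\Leff=\log(2v_2/c)$.

A statement holds \emph{asymptotically almost surely} (a.a.s.) if there are sets $E_n$ of opportunity graphs, with probabilities tending to one, such that it holds along every sequence of graphs drawn from the $E_n$.

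\paragraph{Comments on the Modeling Assumptions} The graph $\Gamma$ records who has met whom, or who gets along with whom. Our characterizations assume
\begin{equation}\label{range}
q=\Omega(n^{-1/20})\qquad\text{and}\qquad q=o(1/\log^2n).
\end{equation}
Each agent then has far more candidates than friends, so feasibility alone implies none of (a)--(c). Being uncontested is a deterministic, one-link counterpart of interior equilibrium in the GL game with discrimination, where either party can raise or lower the probability of a link. Individual rationality says that the planner cannot prevent an agent from leaving.

\section{Homogeneous Agents}

\subsection{Mutual Friends}

A \emph{compound Poisson} variable is the sum of a Poisson number of independent, identically distributed positive integers. Let $\mathcal C$ be the set of probability generating functions of mixtures of such laws.

\begin{theorem}\label{thm:overlap}
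Let $q=o(1/\log^2n)$ and fix $K,\epsilon>0$. A.a.s., for every feasible network with all degrees at most $K\sqrt n$, and all sets $A,B$ of at least $\epsilon n$ agents, there is an $h\in\mathcal C$ with
$$\sup_{z\in[0,1]}\Big|\frac1{|A||B|}\sum_{i\in A,\,j\in B}z^{X_{ij}}-h(z)\Big|\le\epsilon .$$
\end{theorem}

Mixtures arise because agents can form communities. Compounding arises because two agents can choose the same friends, so that mutual friends come in pairs. What matters for incentives is that every function in $\mathcal C$ is log-convex. Let $\pi_0$ and $\pi_1$ be the limiting shares of pairs with no mutual friend and with exactly one, and let $\mu$ be the limiting mean number of mutual friends. Log-convexity gives
\begin{equation}\label{key}
\frac{\pi_1}{\pi_0}\ \le\ \log\frac1{\pi_0}\ \le\ \mu ,
\end{equation}
and a Poisson law makes both inequalities tight.

Each quantity has an economic meaning. Total benefits are proportional to $1-\pi_0$. Total costs are proportional to $\mu$, because $\sum_{i,j}X_{ij}=\sum_kd_k^2$. The private incentive to keep links is proportional to $\pi_1$, because a link earns its cost through the contacts that no other link provides. The second inequality in (\ref{key}) therefore limits the planner, and the first limits what self-interested agents will sustain.

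\subsection{Stability}

Existence needs an argument. In the GL equilibrium network, present and absent links have nearly the same marginal value, and that value is nearly equal to marginal cost. Random fluctuations then create small profitable deviations. Exact stability requires a gap between the values of present and absent links.

\begin{theorem}\label{thm:exist}
Let $v_2>c$ and $q=\Omega(n^{-1/20})$. A.a.s., an uncontested network exists. If $q\to0$, it can be chosen so that every degree is $(1+o(1))\sqrt{\Leq n}$.
\end{theorem}

We intersect $\Gamma$ with a graph in which almost all pairs have exactly the same number of common neighbors. A link of that graph faces one fewer competing route to each contact than any other link does. This produces a relative gap of order $q^2$, which is enough. The next result does not depend on how a network was constructed.

\begin{theorem}\label{thm:stable}
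Let $v_2>c$ and assume (\ref{range}). A.a.s.:
\begin{enumerate}
\item The highest welfare of a pairwise stable network is $(w(\Leq)+o(1))n^2$. Every sequence of pairwise stable networks with welfare $(w(\Leq)+o(1))n^2$ is $\Leq$-random. The same holds for unilaterally stable networks.
\item Every sequence of uncontested networks is $\Leq$-random and has this welfare.
\end{enumerate}
\end{theorem}

The intuition is short. Agents keep their links only if $v_2\pi_1\ge c\mu$, and by (\ref{key}) this forces $\pi_0\ge c/v_2$. If nobody wants another link, a separate argument gives $\pi_0\le c/v_2$. When $\pi_0=c/v_2$, both inequalities in (\ref{key}) are tight, which leaves no room for communities, compounding or unequal degrees. Equal degrees and the absence of communities, which GL obtain from symmetric mingling, are here conclusions.

\subsection{Efficiency}

\begin{theorem}\label{thm:eff}
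Let $v_2>c/2$ and assume (\ref{range}). A.a.s., efficient networks have welfare $(w(\Leff)+o(1))n^2$, and every sequence of feasible, individually rational networks with welfare $(w(\Leff)+o(1))n^2$ is $\Leff$-random.
\end{theorem}

A planner who knows $\Gamma$ and assigns every link thus gains nothing, to first order, over one who sets a single intensity of socializing.

\subsection{Social Networking Technology}

Below the GL threshold a direct count suffices.

\begin{proposition}\label{prop:low}
Let $v_2<c$. For any opportunity graph, every unilaterally stable network has average degree at most $(v_1-v_2+c/2)/(c-v_2)$ and welfare $O(n)$.
\end{proposition}

Under (\ref{range}), when $c/2<v_2<c$, every stable network therefore realizes a vanishing share of efficient welfare. Once a technology raises $v_2$ above $c$, the best stable network realizes the positive share $w(\Leq)/w(\Leff)$. The tipping point and the extreme inefficiency found by GL both survive targeting. The results also separate two things a networking service can do. Raising the value of indirect contacts can transform the best stable outcome. Letting users pick freely among their feasible partners cannot improve it, to first order, over the mingling equilibrium.

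\section{Heterogeneous Agents}

Now give each agent her own parameters $(v_{1i},v_{2i},c_i)$. For a symmetric matrix $P$ with zero diagonal and entries in $[0,q]$, let $G_P$ be the network in which each link $ij$ forms independently with probability $P_{ij}$. Such a network can be implemented in a fresh opportunity graph without any coordination: each feasible pair links with probability $P_{ij}/q$.

\begin{theorem}\label{thm:het}
Let $q=o(1/\log^2n)$ and fix $K,\epsilon>0$. A.a.s., for every feasible $G$ with all degrees at most $K\sqrt n$, there is such a matrix $P$ with
$$\sum_i\big(u_i(G)-\Ex u_i(G_P)\big)_+\le\epsilon n^2$$
for all choices of the parameters $v_{1i},v_{2i},c_i$ in $[0,K]$.
\end{theorem}

Utilities are on the scale $n$, so almost every agent does almost as well in $G_P$ as in $G$. The degree bound follows from individual rationality when values are bounded and costs are bounded away from zero. In that case, for any bounded nonnegative welfare weights, restricting attention to independent links costs only $o(n^2)$. The theorem does not say that $P$ has the product form of the Chung--Lu model used by GL.

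\section{Extensions}

\subsection{Weaker Frictions}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item Let $v_2>c$ and fix $q\in(0,1]$. There is a $\gamma>0$ such that a.a.s.\ some uncontested network has welfare at least $(w(\Leq)+\gamma)n^2$.
\item If $q\log n/\log\log n\to\infty$, then a.a.s.\ there are a feasible network with degrees at most $2\sqrt n$ and sets $A,B$ of size $\lfloor n/3\rfloor$ such that $X_{ij}=1$ for all but $o(n^2)$ pairs in $A\times B$. The conclusion of Theorem \ref{thm:overlap} then fails.
\end{enumerate}
\end{proposition}

So targeting does beat mingling when a fixed fraction of links is feasible. For Theorem \ref{thm:overlap}, even $q\to0$ is not enough, and the hypothesis is best possible up to a factor $\log n\log\log n$.

\subsection{Segregated Stable Networks}

Not every pairwise stable network is $\Leq$-random. Under the assumptions of Theorem \ref{thm:stable}, split the agents into groups of sizes about $\beta n$ and $(1-\beta)n$, where $0<v_2\sqrt\beta<c\sqrt{1-\beta}$. Give each group the network of Theorem \ref{thm:exist}. A member $i$ of the large group gains at most $v_1+v_2d_j-cd_i<0$ from a link to a member $j$ of the small group, so the union is pairwise stable. Its welfare is a fraction $\beta^2+(1-\beta)^2+o(1)$ of the best stable welfare.

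\section{Concluding Remarks}

Mingling looks like a strong restriction on behavior. Under a mild restriction on opportunities, its predictions are also those of the best stable networks and of the efficient networks when agents choose whom to befriend. The agreement concerns welfare and properties (a)--(c), and finer statistics may differ.

Several questions remain. We have not located the threshold for Theorem \ref{thm:overlap} between $1/\log^2n$ and $\log\log n/\log n$, and the exponent $1/20$ is not optimized. We have not treated a planner who can force agents to be hubs at a loss, or stability with heterogeneous agents. It would also be useful to know which adjustment processes reach the best stable networks.

\newpage
\section*{Appendix}
\small

\paragraph{Spread Sets} A random finite set $S$ is \emph{$\eta$-spread} if $\Pb(A\subseteq S)\le\eta^{|A|}$ for every set $A$. Any network selected from $\Gamma$ is a $q$-spread set of links, and Theorem \ref{thm:overlap} uses nothing else about feasibility. An \emph{$s$-random} set contains each point independently with probability $s$. We write $H$ for entropy in natural units and $\|\cdot\|$ for the supremum over $z\in[0,1]$. A random subset of $N$ with expected size $m$ has entropy at most $(1+m)\log(n+1)$.

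\begin{lemma}\label{lem:core}
Suppose $\Pb(A\subseteq S)\le M\eta^{|A|}$ for all $A$, and let $\rho>1$. The values of $S$ can be partitioned into classes, each with a \emph{core} $R$ contained in all its members, so that $S\setminus R$ is $\rho\eta$-spread conditional on each class, and $\Ex|R|\le(1+\log M)/\log\rho$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:core}} Let $\mathcal A$ be the family of values not yet classified, with probability $a>0$. Choose a maximal $R$ with $\Pb(R\subseteq S\mid S\in\mathcal A)\ge(\rho\eta)^{|R|}$; the empty set satisfies this inequality. The next class consists of the members of $\mathcal A$ containing $R$. Maximality gives the spread property. Also $a(\rho\eta)^{|R|}\le M\eta^{|R|}$, so $|R|\log\rho\le\log M+\log(1/a)$. The expectation of $\log(1/a)$ over classes is a lower Riemann sum for $\int_0^1\log(1/a)\,da=1$. \eproof

\medskip
If $S$ is $\eta$-spread and $Z$ is discrete, we can apply the lemma given each value of $Z$, with $M$ the reciprocal of that value's probability. This yields $R\subseteq S$ such that
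\begin{equation}\label{trim}
S\setminus R\text{ is $\rho\eta$-spread given }Z,\qquad \Ex|R|\le(1+H(Z))/\log\rho .
\end{equation}

A family $\mathcal A$ of sets is \emph{$p$-small} if there is a family $\mathcal D$ with $\sum_{D\in\mathcal D}p^{|D|}\le1/2$ such that every member of $\mathcal A$ contains a member of $\mathcal D$. By the union bound, the support of a $p$-spread set is not $p$-small. We use the following result (Pham, 2025, Theorem 1.4 of the arXiv version). \emph{There is an absolute constant $C$ with this property. Suppose $\mathcal A$ is not $p$-small, each $A\in\mathcal A$ carries a probability measure $\lambda_A$ on $A$, and $k$ is a positive integer. Then with probability at least $1-2^{-k-1}$, a $Ckp$-random set $W$ satisfies $\lambda_A(A\setminus W)\le2^{-k}$ for some $A\in\mathcal A$.}

\begin{lemma}\label{lem:couple}
Let $T$ be $\eta$-spread, and let each value of $T$ carry a measure $\lambda_T$ on $T$ of total mass at most one. If $0<\delta\le1/2$ and $C\eta/\delta^2\le s\le1$, then $T$ can be coupled with an $s$-random set $W$ so that $\Ex\lambda_T(T\setminus W)\le2\delta$.
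\end{lemma}

\paragraph{Proof of Lemma \ref{lem:couple}} Say that $W$ \emph{captures} $T$ if $\lambda_T(T\setminus W)\le\delta$. By Strassen's (1965) theorem, which in this finite setting is max-flow min-cut, there is a coupling in which capture has probability at least $1-\delta$, provided that every family $\mathcal A$ of values satisfies
$$\Pb(T\in\mathcal A)\le\delta+\Pb(W\text{ captures some member of }\mathcal A).$$
This is trivial if $\Pb(T\in\mathcal A)\le\delta$ or if some member carries the zero measure. Otherwise $T$ is $(\eta/\delta)$-spread given $T\in\mathcal A$. Normalize the measures and apply Pham's theorem with $k=\lceil\log_2(1/\delta)\rceil\le1/\delta$. The last probability is then at least $1-\delta$. \eproof

\paragraph{The Intersection of Two Independent Spread Sets} The next lemma is the main step.

\begin{lemma}\label{lem:two}
Let $(I,S)$ and $(J,T)$ be independent, where $I,J\in N$ and $S,T\subseteq N$ are $\eta$-spread with $\eta=o(1/\log^2n)$. Suppose $|S|\le K\sqrt n$ and $\Pb(x\in T)\le K/\sqrt n$ for all $x$. Then there are $h_{ij}\in\mathcal C$, with means $h_{ij}'(1)=\Ex[\,|S\cap T|\mid I=i,J=j]$, such that
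$$\Ex\,\big\|\Ex[z^{|S\cap T|}\mid I,J]-h_{IJ}(z)\big\|=o(1).$$
The bound depends only on $n$, $\eta$ and $K$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:two}} Put $\delta=(\eta\log^2n)^{1/5}$, $L=\lceil\delta^{-2}\log n\rceil$ and $s=Ce\eta/\delta^2$. Then $\delta\to0$ and $Ls\log n=O(\delta)$. Write $\sigma_x=\Pb(x\in S)$ and $\tau_x=\Pb(x\in T)$, so that $\sum_x\sigma_x\tau_x\le K^2$.

\emph{Step 1: a core for each point of $T$.} For each $x$ with $\tau_x>0$, apply Lemma \ref{lem:core} to the law of $T$ given $x\in T$, with $M=1/\tau_x$ and $\rho=e$. On the event $x\in T$ this defines a class and a core $R_x\subseteq T$, both functions of $T$. The core contains $x$, because the remainder is $e\eta$-spread and $e\eta<1$. Moreover
\begin{equation}\label{coresize}
\Ex\big[1_{x\in T}|R_x|\big]\le\tau_x\big(1+\log(1/\tau_x)\big)=O(n^{-1/2}\log n).
\end{equation}

\emph{Step 2: revealing part of $S$.} Let $W_1,\dots,W_L$ be $s$-random subsets of $N$, independent of each other and of everything else. Let $\F_r$ be generated by $I$, $W_1,\dots,W_r$ and $S\cap(W_1\cup\dots\cup W_r)$. For a fixed set $R$, a point $x\in R$ and $z\in(0,1]$, define
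$$B=B_{x,R}(z)=1_{x\in S}\,z^{|S\cap R|-1}\in[0,1],\qquad b_r=\Ex[B\mid\F_r],\qquad\beta=\Ex B\le\sigma_x .$$
The numbers $\Delta_r=\Ex[b_{r+1}\log b_{r+1}-b_r\log b_r]$, $0\le r<L$, are nonnegative and sum to at most $\beta\log(1/\beta)$. Pinsker's inequality given $\F_r$, applied to the density $b_{r+1}/b_r$ and followed by Cauchy--Schwarz, gives $\Ex|b_{r+1}-b_r|\le\sqrt{2\beta\Delta_r}$. Hence
$$\frac1L\sum_{r<L}\Ex|b_{r+1}-b_r|\le\beta\sqrt{\frac{2\log(1/\beta)}L}\le\Big(\sigma_x+\frac1n\Big)\sqrt{\frac{2\log n}L}\le\sqrt2\,\delta\Big(\sigma_x+\frac1n\Big).$$
We can therefore fix one $r<L$ for which
\begin{equation}\label{round}
\sum_x\sum_R\Pb(x\in T,\ R_x=R)\int_0^1\Ex|b_{r+1}-b_r|\,dz=O(\delta).
\end{equation}

Let $\F=\F_r$, $p(x)=\Pb(x\in S\mid\F)$ and $p(A)=\sum_{x\in A}p(x)$. Given $W_1,\dots,W_r$, the remaining information in $\F$ has entropy at most $\log n+(1+LsK\sqrt n)\log(n+1)=o(\sqrt n)$ on average. Apply (\ref{trim}) given these sets, with $\rho=e$. Since $p(x)$ exceeds $e\eta$ by at most the conditional probability that $x$ lies in the resulting core,
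\begin{equation}\label{excess}
\Ex\sum_x(p(x)-e\eta)_+=o(\sqrt n).
\end{equation}

\emph{Step 3: a differential equation.} Let $\Hc$ be generated by $\F$, $J$ and $T$. The law of $S$ given $\Hc$ is its law given $\F$. For $x\in T$ put $B_x=B_{x,R_x}(z)$ and $C_x=z^{|S\cap(T\setminus R_x)|}$, and define
$$g(z)=\Ex[z^{|S\cap T|}\mid\Hc],\qquad a(z)=\sum_{x\in T}\Ex[B_x\mid\Hc].$$
Since $g'(z)=\sum_{x\in T}\Ex[B_xC_x\mid\Hc]$,
\begin{equation}\label{ode}
g'-ag=\sum_{x\in T}\Cov(B_x,C_x\mid\Hc)+\sum_{x\in T}\Ex[B_x\mid\Hc]\,\big(\Ex[C_x\mid\Hc]-g\big).
\end{equation}
We claim that $\int_0^1|g'-ag|\,dz\to0$ in probability.

For the second sum, note that $0\le\Ex[C_x\mid\Hc]-g\le\Pb(S\cap R_x\ne\emptyset\mid\Hc)\le p(R_x)$. For every $z$ the sum thus lies between zero and
$$e\eta\sum_{x\in T}p(x)|R_x|+p(T)\sum_{y\in T}(p(y)-e\eta)_+ .$$
As $T$ is independent of $\F$, the first term has expectation $O(\eta\log n)$ by (\ref{coresize}). In the second term, $\Ex p(T)\le K^2$, and the other factor has expectation $o(1)$ by (\ref{excess}). Both terms tend to zero in probability.

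For the first sum in (\ref{ode}), fix $x$, $z$, a class from Step 1 with core $R$, and an outcome of $\F$. We may assume $b_r>0$, since otherwise the covariance vanishes. Given the class and $\F$, the set $T'=T\setminus R$ is $e\eta$-spread and independent of $S$. To each fixed value of $T'$ attach the measure
$$\lambda_{T'}(A)=\frac1{2b_r}\,\Ex\Big[(B+b_r)\frac{|S\cap T'\cap A|}{|S\cap T'|}\,\Big|\,\F\Big],\qquad\text{with }0/0=0.$$
Its total mass is at most one. If $0\le k\le m$ and $m>0$, the weighted arithmetic--geometric mean inequality gives $0\le z^k-z^m\le(m-k)/m$. So, for fixed sets $T'$ and $W$, replacing $z^{|S\cap T'|}$ by $z^{|S\cap T'\cap W|}$ changes its conditional covariance with $B$ by at most $2b_r\lambda_{T'}(T'\setminus W)$. The replacement is a function of $S\cap W$ with values in $[0,1]$. Therefore
$$\big|\Cov(B,z^{|S\cap T'|}\mid\F)\big|\le\Ex\Big[\big|\Ex[B\mid\F,S\cap W]-b_r\big|\,\Big|\,\F\Big]+2b_r\lambda_{T'}(T'\setminus W).$$
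Average this inequality over the coupling of $(T',W)$ from Lemma \ref{lem:couple}. The first term on the right does not involve $T'$, and $W$ has the law of $W_{r+1}$. The average is thus at most $\Ex[\,|b_{r+1}-b_r|\mid\F]+4\delta b_r$. Now average over $\F$ and $z$, and sum over $x$ and the classes, weighted by their probabilities. By (\ref{round}), the integral of the absolute value of the first sum in (\ref{ode}) has expectation $O(\delta)$. This proves the claim.

\emph{Step 4: solving the equation.} The function $a(z)=\sum_{k\ge1}a_kz^{k-1}$ is a polynomial with nonnegative coefficients. Hence
$$\phi(z)=\exp\Big(-\int_z^1a\Big)=\exp\Big(\sum_k\frac{a_k}k(z^k-1)\Big)$$
is a compound Poisson generating function with mean $a(1)=\Ex[\,|S\cap T|\mid\Hc]$. We have $(g/\phi)'=(g'-ag)/\phi$ and $g(1)=\phi(1)=1$, and $\phi$ is nondecreasing. So $\|g-\phi\|\le\int_0^1|g'-ag|$. Since also $\|g-\phi\|\le1$, we get $\Ex\|g-\phi\|=o(1)$. Take $h_{ij}=\Ex[\phi\mid I=i,J=j]$. \eproof

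\medskip
Two neighborhoods in a selected network need not be independent. They become nearly so after a small amount of conditioning.

\begin{lemma}\label{lem:transfer}
Let $q=o(1/\log^2n)$ and $\rho=1+1/\log n$. Let $G$ and $Z_0$ be functions of $\Gamma$, where $G$ is feasible with degrees at most $K\sqrt n$ and $Z_0$ takes $n^{O(n)}$ values. There is a random variable $Z$ that determines $Z_0$, a symmetric matrix $P$ with $0\le P_{ij}\le\min\{q,\Ex[G_{ij}\mid Z]\}$, and functions $h_{ij}\in\mathcal C$ with means $\rho^2(P^2)_{ij}$, such that
$$\Ex\sum_{i,j}\big\|\Ex[z^{X_{ij}}\mid Z]-h_{ij}(z)\big\|=o(n^2).$$
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:transfer}} Draw independent uniform agents $J_1,J_2,\dots$, independently of $\Gamma$. Put $Y_k=(J_k,N_{J_k})$ and $Z_k=(Z_0,Y_1,\dots,Y_k)$. Each $Y_k$ has entropy $O(\sqrt n\log n)$. By exchangeability, the mutual information of $Y_{k+1}$ and $Y_{k+2}$ given $Z_k$ is $H(Y_{k+1}\mid Z_k)-H(Y_{k+2}\mid Z_{k+1})$. These differences telescope, so one of them, with $k\le n^{0.6}$, is $O(n^{-0.1}\log n)$. Take $Z=Z_k$ for this $k$. Then $H(Z)=O(n^{1.1}\log n)$.

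Let $G'$ be an independent copy of $G$ given $Z$, with neighborhoods $N'_j$. By Pinsker's inequality, the total variation distance between the laws of $(N_i,N_j)$ and $(N_i,N'_j)$ given $Z$ is $o(1)$ on average over $Z$, $i$ and $j$.

Apply (\ref{trim}) to the $q$-spread set $G$. It gives a set $R$ of links with $\Ex|R|=O(n^{1.1}\log^2n)$ such that $G\setminus R$ is $\rho q$-spread given $Z$. Define $R'$ from $G'$ in the same way. Let $I,J$ be fresh uniform agents. Let $S$ be the neighborhood of $I$ in $G\setminus R$, and $T$ that of $J$ in $G'\setminus R'$. Given the networks, any agent lies in $N_I$ with probability at most $K/\sqrt n$, and likewise for $N'_J$. Hence
$$\Pb(S\cap T\ne N_I\cap N'_J)\le2\cdot\frac{2\Ex|R|}n\cdot\frac K{\sqrt n}=o(1).$$
Given $Z$, Lemma \ref{lem:two} applies to $(I,S)$ and $(J,T)$ with $\eta=\rho q$. The means are as stated if we set $P_{ij}=\Pb(ij\in G\setminus R\mid Z)/\rho$. \eproof

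\paragraph{Proof of Theorem \ref{thm:overlap}} For each $\Gamma$ select a triple $(G,A,B)$ violating the conclusion if there is one. Otherwise take $G$ empty and $A=B=N$. Let $Z_0$ record $A$, $B$ and, for each $k$, the number of pairs in $A\times B$ with $X_{ij}=k$. Apply Lemma \ref{lem:transfer}. The average of $z^{X_{ij}}$ over $A\times B$ is determined by $Z$, so it equals the average of $\Ex[z^{X_{ij}}\mid Z]$. Its expected distance from the average of the $h_{ij}$ over $A\times B$ is therefore $o(1)$. The latter average lies in $\mathcal C$. By Markov's inequality, a violation exists with probability $o(1)$. \eproof

\paragraph{Proof of Theorem \ref{thm:het}} Let $r_i(G)$ count the agents $j\ne i$ with $X_{ij}>0$. In any network,
\begin{equation}\label{util}
u_i=v_{2i}r_i-c_id_i^2/2+O(d_i).
\end{equation}
Select a violating $G$ whenever there is one, and the empty network otherwise. Apply Lemma \ref{lem:transfer} with $Z_0=(d_i,r_i)_{i\in N}$. Then $\sum_jP_{ij}\le d_i(G)$. So in $G_P$ agent $i$ has expected degree at most $d_i(G)$ and expected squared degree at most $d_i(G)^2+d_i(G)$.

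A compound Poisson variable with mean $m$ is zero with probability at least $e^{-m}$. By Jensen's inequality the same holds for mixtures. Thus
$$h_{ij}(0)\ge e^{-\rho^2(P^2)_{ij}}\ge e^{-(P^2)_{ij}}-(\rho^2-1)\ge\prod_k(1-P_{ik}P_{kj})-o(1).$$
For $i\ne j$ the product is the probability that $i$ and $j$ have no mutual friend in $G_P$. Since $Z$ determines $r_i(G)$, we have $r_i(G)=\sum_{j\ne i}\Pb(X_{ij}>0\mid Z)$. Lemma \ref{lem:transfer} at $z=0$ and Markov's inequality now give $\sum_i(r_i(G)-\Ex r_i(G_P))_+=o(n^2)$ with probability $1-o(1)$, where the expectation holds $P$ fixed. By (\ref{util}), on this event $G$ is not a violation. \eproof

\paragraph{Limits of Feasible Networks} Let $q=o(1/\log^2n)$. By a diagonal argument, choose the sets $E_n$ so that Theorem \ref{thm:overlap} holds on them with $K=K_n\to\infty$ and $\epsilon=\epsilon_n\to0$. Consider feasible networks on these opportunity graphs with maximum degree $O(\sqrt n)$. For independent uniform $I,J$, the mean $\Ex X_{IJ}=n^{-2}\sum_kd_k^2$ is bounded. Every subsequence therefore has a further subsequence along which this mean tends to some $\mu$ and the law of $X_{IJ}$ tends to some $(\pi_0,\pi_1,\dots)$. It suffices to prove our claims along such subsequences. By (\ref{util}),
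\begin{equation}\label{welfare}
U/n^2\to v_2(1-\pi_0)-c\mu/2 .
\end{equation}

\begin{lemma}\label{lem:limit}
Every such limit satisfies (\ref{key}). If $\pi_0=e^{-\mu}$, the subsequence is $\mu$-random.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:limit}} Compound Poisson generating functions are log-convex on $[0,1]$, and by H\"older's inequality so are their mixtures. The inequality defining log-convexity passes to the limit $g(z)=\sum_k\pi_kz^k$. In particular $\pi_0\ge g(1/2)^2>0$. The convex function $\log g$ has slope $\pi_1/\pi_0$ at zero and average slope $\log(1/\pi_0)$. Its slope at one is $\sum_kk\pi_k$, which is at most $\mu$ by Fatou's lemma. This proves (\ref{key}). If $\pi_0=e^{-\mu}$, then $\log g$ is linear with slope $\mu$, which is property (c).

Continue to assume $\pi_0=e^{-\mu}$, and take any sequence of sets $A,B$. These sets and their complements cut $N\times N$ into four rectangles. Along a further subsequence, let rectangle $k$ contain a limiting share $\omega_k$ of all pairs, and let $n^{-2}\sum X_{ij}$ over it tend to $m_k$. Then $\sum_km_k=\mu$. The preceding argument applies to each rectangle with $\omega_k>0$, so
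$$e^{-\mu}=\pi_0\ge\sum_{\omega_k>0}\omega_ke^{-m_k/\omega_k}\ge\exp\Big(-\sum_{\omega_k>0}m_k\Big)\ge e^{-\mu}.$$
Strict convexity forces $m_k=\mu\omega_k$ for all $k$. Thus $1_A^\top G^21_B=\mu|A||B|+o(n^2)$ uniformly in $A,B$.

For $f=1_A-(|A|/n)1_N$ this gives $\|Gf\|_2^2=o(n^2)$, and hence $1_B^\top Gf=o(n^{3/2})$. Using this on each side in turn,
$$1_A^\top G1_B=\bar d\,|A||B|/n+o(n^{3/2}),$$
where $\bar d$ is the average degree. Taking $A=\{i:d_i>\bar d\}$ and $B=N$ shows that $\sum_i|d_i-\bar d|=o(n^{3/2})$. As degrees are $O(\sqrt n)$, it follows that $\bar d^{\,2}/n\to\mu$. This proves (a) and (b). \eproof

\paragraph{Proof of Theorem \ref{thm:eff}} Individual rationality gives $cd_i^2/2\le v_1n$, so Lemma \ref{lem:limit} applies. By (\ref{key}) and (\ref{welfare}), the limit of $U/n^2$ is at most $w(\mu)\le w(\Leff)$. Equality requires $\mu=\Leff$ and $\pi_0=e^{-\mu}$, and then the networks are $\Leff$-random.

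To attain the bound, keep each link of $\Gamma$ independently with probability $q^{-1}\sqrt{\Leff/n}$. The result is an Erd\H os--R\'enyi graph. Chernoff bounds, applied first to $d_i$ and then to the number of friends of friends given $N_i$, show that a.a.s.\ every agent has utility $(w(\Leff)+o(1))n>0$. \eproof

\paragraph{Proof of Proposition \ref{prop:low}} If $i$ deletes her link to $j$, she saves $c(d_i-1/2)$. She loses at most $v_1$, plus $v_2$ for each $k\ne i$ whose only mutual friend with her is $j$. Summing over $j\in N_i$, unilateral stability implies, for any parameter values,
\begin{equation}\label{delete}
cd_i(d_i-1/2)\le v_1d_i+v_2\cdot\#\{k\ne i:X_{ik}=1\}.
\end{equation}
The counts on the right sum over $i$ to at most $\sum_jd_j(d_j-1)$. Hence $(c-v_2)\sum_id_i^2\le(v_1-v_2+c/2)\sum_id_i$. Cauchy--Schwarz gives the bound on average degree. It follows that $\sum_id_i^2=O(n)$, and so $U\le v_1\sum_id_i+v_2\sum_id_i^2=O(n)$. \eproof

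\paragraph{Proof of Theorem \ref{thm:exist}} Write $\theta=c/v_2=e^{-\Leq}$.

\emph{Step 1: parameters.} Let $t$ be the least power of $3$ with $t\ge10(1+\Leq)/q^2$. Then $t=\Theta(q^{-2})=O(n^{1/10})$. Define $\sigma_*$ and $x>0$ by
$$(1-\sigma_*)^{t-1/2}=\theta,\qquad nq^2t/(x^2-1)=\sigma_* .$$
Then $\sigma_*=\Theta(1/t)$, $\sigma_*\le q^2/5$ and $x=\Theta(\sqrt{nt})$.

We use a consequence of Gallagher's (1972) prime number theorem for prime-power moduli: \emph{for fixed $\epsilon>0$ and large $x$, if $t$ is a power of $3$ and $tx^{3/5+\epsilon}\le y\le x$, then $(x,x+y]$ contains a prime $p\equiv1\pmod t$.} Take $\epsilon=0.01$ and $y=x/(t\log n)$. This is allowed because $t^{1.805}\log n=o(n^{0.195})$. Put
$$M=(p^2-1)/t,\qquad\alpha=n/M,\qquad\sigma=\alpha q^2,\qquad d=\alpha qp .$$
Then $\sigma=\sigma_*(1+o(1/t))$, and $\alpha$ is at most $1/4$ and bounded away from zero. Also
\begin{equation}\label{tune}
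(1-\sigma)^{t-1/2}=\theta\,(1+o(1/t)),\qquad d^2=(1+o(1))\,t\sigma n=\Theta(n).
\end{equation}

\emph{Step 2: the network.} Let $\Lambda$ be the subgroup of order $t$ in $\mathbb F_p^\times$. The vertices of F\"uredi's graph $F$ are the $M$ orbits of $\mathbb F_p^2\setminus\{0\}$ under multiplication by $\Lambda$. The orbits of $a$ and $b$ are adjacent when $a\cdot b\in\Lambda$. Counting solutions of linear equations, and allowing loops for the moment, we find that every vertex has $p$ neighbors. Two distinct vertices have exactly $t$ common neighbors if their vectors are not parallel, and none if they are. In particular, the neighbors of a vertex are pairwise nonparallel. Now delete the loops.

Retain each vertex with probability $\alpha$ and declare each pair of vertices feasible with probability $q$, all independently. Let $G$ consist of the feasible edges of $F$ between retained vertices. The number of retained vertices has mode $n$, so it equals $n$ with probability at least $1/(M+1)$. Conditional on this event, label the retained vertices $1,\dots,n$ in a fixed order. Their feasible pairs then have the law of $\Gamma$. The estimates below fail with probability $\exp(-\Omega(\log^2n))$, so they survive this conditioning and a union bound over pairs.

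\emph{Step 3: marginal values.} Fix distinct vertices $i,j$ and suppose that both are retained. Let $\mathcal K$ be the set of $F$-neighbors of $j$ that are neither parallel nor $F$-adjacent to $i$. Then $|\mathcal K|=p-O(t)$. Let $Y_{ij}$ count the $k\in\mathcal K$ that are friends of $j$ in $G$ and have no mutual friend with $i$ other than $j$. Whether or not the link $ij$ is present,
$$u_i(G+ij)-u_i(G-ij)=v_2Y_{ij}-cd_i+O(t).$$
Each $k\in\mathcal K$ has exactly $t$ common neighbors with $i$ in $F$, and $j$ is one of them if and only if $ij\in F$. Each of these other than $j$ gives a path in $G$ with probability $\sigma$, independently, given that $k$ is retained. Hence
$$\Ex Y_{ij}=d\,(1-\sigma)^{t-F_{ij}}+O(t).$$

For an $F$-neighbor $l\ne j$ of $i$, changing the retention of $l$ or the feasibility of $il$ changes $Y_{ij}$ by at most $t$, because $l$ and $j$ have at most $t$ common neighbors. There are at most $2p$ such variables. The other relevant variables are the retention of $k\in\mathcal K$ and the feasibility of the pairs $jk$ and $lk$. There are $O(pt)$ of them, and each changes $Y_{ij}$ by at most one. By McDiarmid's bounded differences inequality, both $|Y_{ij}-\Ex Y_{ij}|$ and $|d_i-d|$ are at most $t\sqrt p\log n$, except with probability $\exp(-\Omega(\log^2n))$. This deviation is $o(\sqrt n/t)$, since $t^{9/4}=O(n^{9/40})$. With (\ref{tune}) we obtain
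$$u_i(G+ij)-u_i(G-ij)=cd\,\big((1-\sigma)^{1/2-F_{ij}}-1\big)+o(\sqrt n/t).$$
The main term has order $\sqrt n/t$. It is positive if $ij\in F$ and negative otherwise. Every link of $G$ lies in $F$, and every missing feasible link lies outside $F$. So $G$ is uncontested. If $q\to0$, then $t\sigma\to\Leq$, which gives the claim about degrees. \eproof

\paragraph{Proof of Theorem \ref{thm:stable}} Again let $\theta=c/v_2<1$. By (\ref{delete}), unilaterally stable networks have maximum degree $O(\sqrt n)$, and their limits satisfy $\theta\mu\le\pi_1$. With (\ref{key}),
$$\theta\mu\le\pi_1\le\pi_0\log(1/\pi_0)\le\pi_0\mu .$$
If $\mu=0$ then $\pi_0=1$, so in all cases $\pi_0\ge\theta$. If $\pi_0=\theta$, the chain gives $\mu=\Leq$. The networks are then $\Leq$-random by Lemma \ref{lem:limit}, and $U/n^2\to w(\Leq)$. If $\pi_0>\theta$, then (\ref{key}) and (\ref{welfare}) bound the limit of $U/n^2$ by $w(\log(1/\pi_0))<w(\Leq)$, as $w$ is strictly increasing on $[0,\Leff]$. In view of Theorem \ref{thm:exist}, both parts of the theorem follow once we show that uncontested networks have $\pi_0\le\theta$.

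We may require of $E_n$ that $|\Gamma_i|=(1+o(1))qn$ for all $i$, and that $\Gamma-q1_N1_N^\top$ has operator norm $O(\sqrt{qn})$ (Vu, 2007). For any vector $f\ge0$ we then have $\sum_i((\Gamma f)_i-q\|f\|_1)^2=O(qn\|f\|_\infty\|f\|_1)$. Consequently, uniformly in $f$,
\begin{equation}\label{mix}
q\|f\|_1\ge\|f\|_\infty\log n\quad\Longrightarrow\quad(\Gamma f)_i\ge(1-o(1))\,q\|f\|_1\ \text{ for all but $o(n)$ agents }i.
\end{equation}

Let $G$ be uncontested, and let $O_i$ be the set of agents at distance more than two from $i$. Since $i$ does not want another link, every $j\in\Gamma_i$ satisfies
\begin{equation}\label{add}
|N_j\cap O_i|\le\theta(d_i+1/2)-1_{j\in O_i}.
\end{equation}
Here we used $v_1>v_2$; for $j\in N_i$ the left side is zero. In particular, no agent is isolated.

\emph{Step 1: only $o(n)$ agents have degree at most $D=\lceil q^{-1}\log n\rceil$.} Let each agent $k$ nominate $m_k=\min\{d_k,D\}$ of her friends, and let $\bar m\ge1$ be the average of the $m_k$. Let $f(j)\le d_j=O(\sqrt n)$ be the number of nominations that $j$ receives. Then $\|f\|_1=n\bar m$, and (\ref{mix}) applies. If $d_i\le D$, then $D\,|N\setminus O_i|=O(D^2\sqrt n)=o(qn)$ by (\ref{range}). For such an agent, (\ref{add}) gives
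$$(\Gamma f)_i-D\,|N\setminus O_i|\le\sum_{j\in\Gamma_i}|N_j\cap O_i|\le\theta d_i|\Gamma_i|+|N\setminus O_i| .$$
So $\bar m\le(\theta+o(1))d_i$ for every $i$ with $d_i\le D$ outside the exceptional set of (\ref{mix}). Suppose there were such an agent. Then also $\bar m\le(\theta+o(1))D$, and hence $\bar m\le(\theta+o(1))m_k$ for all but $o(n)$ agents $k$. Averaging over $k$ contradicts $\theta<1$.

\emph{Step 2: counting distant pairs.} If $d_k>D$, then (\ref{mix}) with $f=1_{N_k}$ gives $|N_k\cap\Gamma_i|\ge(1-o(1))qd_k$ for all but $o(n)$ agents $i$. Call a pair $\{i,k\}$ \emph{good} if both degrees exceed $D$ and this inequality holds in both directions. All but $o(n^2)$ pairs are good. For $d_i>D$, (\ref{add}) gives
$$(1-o(1))\,q\sum_{k\in O_i:\ \{i,k\}\text{ good}}d_k\ \le\ \sum_{k\in O_i}|N_k\cap\Gamma_i|\ =\ \sum_{j\in\Gamma_i}|N_j\cap O_i|\ \le\ (\theta+o(1))\,qnd_i .$$
Divide by $qd_i$ and sum over these $i$. Since $d_k/d_i+d_i/d_k\ge2$, at most $(\theta+o(1))n^2$ ordered good pairs are at distance more than two. Apart from $O(n^{3/2})$ adjacent pairs, every pair with no mutual friend is at distance more than two. Hence $\pi_0\le\theta$. \eproof

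\paragraph{Proof of Proposition \ref{prop:sharp}} For part 1, use the network of Theorem \ref{thm:exist}. Now $t$ and $\sigma_*$ are constants. The number of agents having no mutual friend with $i$ has mean $((1-\sigma_*)^t+o(1))n$. It depends on $O(p)$ variables with effect $O(p)$ and on $O(p^2)$ variables with effect $O(1)$. By bounded differences it is within $o(n)$ of its mean for every $i$. Therefore
$$U/n^2\to v_2\big(1-(1-\sigma_*)^t\big)-ct\sigma_*/2>w(\ell'),\qquad\ell'=-t\log(1-\sigma_*).$$
Since $\ell'=\Leq-\frac12\log(1-\sigma_*)$ lies strictly between $\Leq$ and $\Leff$, we have $w(\ell')>w(\Leq)$.

Part 2 uses whole blocks against transversals, a device familiar from examples of spread families (see Alweiss et al., 2021). By discarding opportunities at random, we may assume $q\to0$. Put $\kappa=\lfloor\log n/(4\log(1/q))\rfloor$. Then $\kappa\le\log n$, $\kappa q\to\infty$ and $q^\kappa\ge n^{-1/4}$. Take disjoint sets $A,B$ of size $\lfloor n/3\rfloor$, and split $B$ into $\lfloor\sqrt n/(4\kappa)\rfloor$ nearly equal groups. Assign to each group $\lfloor\sqrt n\rfloor$ blocks of $\kappa$ agents, all disjoint and outside $A\cup B$.

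For each group, each $i\in A$ chooses uniformly one of that group's blocks contained in $\Gamma_i$, if there is one, and links to all its members. Each $j\in B$ links to one uniformly chosen member of $\Gamma_j$ in each block of her own group, if there is one. Agents in $A\cup B$ have degree at most $\sqrt n$. The degree of a block member is a sum of independent indicators with mean at most $(1/3+4/3+o(1))\sqrt n$. So a.a.s.\ all degrees are at most $2\sqrt n$.

For $i\in A$ and $j\in B$, we have $X_{ij}=1$ with probability at least $1-(1-q^\kappa)^{\lfloor\sqrt n\rfloor}-(1-q)^\kappa=1-o(1)$. Markov's inequality gives the claim. The average of $z^{X_{ij}}$ over $A\times B$ then tends to $z$, whereas every $h\in\mathcal C$ satisfies $h(1/2)^2\le h(0)$. \eproof

\newpage
\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item \textsc{Alweiss, R., S. Lovett, K. Wu, and J. Zhang} (2021): ``Improved Bounds for the Sunflower Lemma,'' \emph{Annals of Mathematics}, 194, 795--815.
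\item \textsc{Anshelevich, E., O. Bhardwaj, and M. Usher} (2015): ``Friend of My Friend: Network Formation with Two-Hop Benefit,'' \emph{Theory of Computing Systems}, 57.
\item \textsc{Bala, V. and S. Goyal} (2000): ``A Noncooperative Model of Network Formation,'' \emph{Econometrica}, 68, 1181--1229.
\item \textsc{Barbour, A. D., L. H. Y. Chen, and W.-L. Loh} (1992): ``Compound Poisson Approximation for Nonnegative Random Variables via Stein's Method,'' \emph{Annals of Probability}, 20, 1843--1866.
\item \textsc{Cabrales, A., A. Calv\'o-Armengol, and Y. Zenou} (2011): ``Social Interactions and Spillovers,'' \emph{Games and Economic Behavior}, 72, 339--360.
\item \textsc{Conlon, D., W. T. Gowers, W. Samotij, and M. Schacht} (2014): ``On the K\L R Conjecture in Random Graphs,'' \emph{Israel Journal of Mathematics}, 203, 535--580.
\item \textsc{Dasaratha, K.} (2023): ``Innovation and Strategic Network Formation,'' \emph{Review of Economic Studies}, 90, 229--260.
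\item \textsc{de la Haye, M., P. Lenzner, D. Schmand, and N. Schr\"oder} (2025): ``Network Creation Games with 2-Neighborhood Maximization,'' arXiv:2502.06561.
\item \textsc{F\"uredi, Z.} (1994): ``Random Ramsey Graphs for the Four-Cycle,'' \emph{Discrete Mathematics}, 126, 407--410.
\item \textsc{F\"uredi, Z.} (1996): ``New Asymptotics for Bipartite Tur\'an Numbers,'' \emph{Journal of Combinatorial Theory, Series A}, 75, 141--144.
\item \textsc{Gallagher, P. X.} (1972): ``Primes in Progressions to Prime-Power Modulus,'' \emph{Inventiones Mathematicae}, 16, 191--201.
\item \textsc{Golub, B. and Y. Livne} (2010): ``Strategic Random Networks: Why Social Networking Technology Matters,'' arXiv:1004.0858.
\item \textsc{Jackson, M. O. and A. Wolinsky} (1996): ``A Strategic Model of Social and Economic Networks,'' \emph{Journal of Economic Theory}, 71, 44--74.
\item \textsc{Kleitman, D. J. and K. J. Winston} (1982): ``On the Number of Graphs without 4-Cycles,'' \emph{Discrete Mathematics}, 41, 167--172.
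\item \textsc{Kozma, G. and W. Samotij} (2023): ``Lower Tails via Relative Entropy,'' \emph{Annals of Probability}, 51, 665--698.
\item \textsc{Kupavskii, A. and D. Zakharov} (2024): ``Spread Approximations for Forbidden Intersections Problems,'' \emph{Advances in Mathematics}, 445.
\item \textsc{Mele, A.} (2017): ``A Structural Model of Dense Network Formation,'' \emph{Econometrica}, 85, 825--850.
\item \textsc{Montanari, A.} (2008): ``Estimating Random Variables from Random Sparse Observations,'' \emph{European Transactions on Telecommunications}, 19, 385--403.
\item \textsc{Morris, R. and D. Saxton} (2016): ``The Number of $C_{2\ell}$-Free Graphs,'' \emph{Advances in Mathematics}, 298, 534--580.
\item \textsc{Pham, H. T.} (2025): ``A Sharp Version of Talagrand's Selector Process Conjecture, with Applications to Rounding Fractional Covers and Bernoulli Sudakov Minoration,'' arXiv:2412.03540. Preliminary version in \emph{Proceedings of STOC 2025}.
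\item \textsc{Raghavendra, P. and N. Tan} (2012): ``Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies,'' \emph{Proceedings of SODA 2012}.
\item \textsc{Strassen, V.} (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.
\item \textsc{Vu, V. H.} (2007): ``Spectral Norm of Random Matrices,'' \emph{Combinatorica}, 27, 721--736.
\end{list}

\end{document}
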